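# Rewiring Identities: Expressivity and Black-Box Liftability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how expressive a class of relational models can be if exact inference is to remain polynomial in the domain size $n$. We introduce *rewiring identities*, which are linear relations between the weights of worlds that differ by permuting the links of a few elements. Every two-variable complex Markov logic network satisfies one, and so do models that no such network can represent. We prove that any single nontrivial identity makes an exchangeable model over unary and binary predicates domain-liftable, even when the model is only a black box returning the weight of a given world. Conversely, if a class closed under conditioning has no identity, black-box inference for linear combinations of products of its members needs $\exp(\Omega(n^{1/4}))$ evaluations.

## 1 INTRODUCTION

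Markov logic networks (MLNs) [15] describe distributions over relational structures by weighted first-order formulas. Exact inference in them is hard in general [1]. It takes time polynomial in the domain size when each formula has two variables [20, 21], and models with this property are called *domain-liftable*. Kuželka [9] asked how many distributions can be reached without losing liftability. He showed that complex weights reach every distribution that depends only on the count statistics of the formulas. Complex MLNs with fixed formulas thus form a vector space, and in this paper we ask how far such a space can be enlarged.

Later work has extended the liftable class one construct at a time. It now includes counting and modular quantifiers [10, 16], a tree axiom [19], acyclicity and connectivity axioms [11], and a linear order with a further successor relation [17]. Each extension has its own algorithm or reduction, which must read the formula. We look for a condition on the distribution itself.

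Our first contribution is such a condition. Choose $q$ elements and permute their links to some set of other elements in all $q!$ ways. We require only that the weights of the resulting worlds obey one fixed nontrivial linear relation.

Our second and main contribution is that this condition implies liftability (Theorem 1). The algorithm sees no formula. It evaluates the model on polynomially many worlds, chosen in advance, and returns the exact partition function. The model may use any number of variables and may depend on $n$ arbitrarily.

Our final contribution is a converse (Theorem 2). Start from a class of models closed under conditioning, and allow bounded products and, as complex MLNs do, linear combinations. Then black-box inference is polynomial *if and only if* the class satisfies a rewiring identity.

## 2 BACKGROUND

### 2.1 POSSIBLE WORLDS

We fix a vocabulary of unary and binary predicates, without constants, and the domain $[n]$. The *colour* of an element $u$ records the atoms that involve only $u$. The *link* $\omega(u,v)$ records the atoms $R(u,v)$ and $R(v,u)$, for $u\ne v$. Colours form a finite set $T$. Links form a finite set $E$ with a reversal $e\mapsto\bar e$, and $\omega(v,u)=\overline{\omega(u,v)}$.

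A *model* is a function $f$ on the set $\Omega_n$ of worlds. It is *exchangeable* if it is invariant under renaming the elements. Its *partition function* is $Z=\sum_\omega f(\omega)$.

### 2.2 COMPLEX MLNS

Let $N(\alpha,\omega)$ be the number of true groundings of a formula $\alpha$. A complex MLN ($\mathbb C$-MLN) [9] has the unnormalized weight
$$f(\omega)=\sum_{i=1}^d\exp\Big(\sum_j w_{ij}N(\alpha_j,\omega)\Big),\qquad w_{ij}\in\mathbb C .$$
The weights and $d$ may depend on $n$. We also allow *latent* predicates, which are summed out.

### 2.3 HOOK REPRESENTATIONS

The field $\mathbb F$ is $\mathbb Q$, $\mathbb C$ or $\mathbb F_p$. The prime $p$ is odd and exceeds the degree of every symmetric group that we use; these degrees are $O(n)$. Representations of $S_m$ are then semisimple, and the irreducible ones $[\lambda]$ are self-dual. We identify the character $\chi_\lambda$ with $\sum_\pi\chi_\lambda(\pi)\pi\in\mathbb F[S_m]$.

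A *superspace* has a basis of even and odd vectors. The group $S_m$ permutes the factors of its $m$-th tensor power, with a sign whenever two odd vectors are interchanged. Let $V_h$ have $h$ even and $h$ odd basis vectors. We use three standard facts.

**(H1)** The constituents of $V_h^{\otimes m}$ are the $[\lambda]$ with $\lambda_{h+1}\le h$ [2]. We call a representation with only such constituents an *$h$-hook*. We write $I_h\subseteq\mathbb F[S_m]$ for the kernel of the action on $V_h^{\otimes m}$.

**(H2)** The two-sided ideal generated by a nonzero $c\in\mathbb F[S_q]$ contains some $\chi_\mu$. By the branching rule, the ideal it generates in $\mathbb F[S_m]$ contains $\chi_\lambda$ for all $\lambda\supseteq\mu$, and hence contains $I_q$.

**(H3)** An *$h$-hook function* on $S_m$ is a linear combination of matrix entries of $V_h^{\otimes m}$, or equivalently a function vanishing on $I_h$. These functions form a translation-invariant space of dimension at most $(2h)^{2m}$. The product of an $h$-hook function and an $h'$-hook function is a $2hh'$-hook function.

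## 3 REWIRING IDENTITIES

### 3.1 A MOTIVATING EXAMPLE

Suppose that the weight of a graph depends only on its number of edges. Then $\binom n2+1$ evaluations determine $Z$. Such models obey a local rule: the weight is unchanged when two vertices trade some of their neighbours.

The indicators of 3-regular graphs and of trees break this rule. Their supports contain exponentially many isomorphism types, and few evaluations seem unlikely to help. However, both obey a weaker rule in which more than two vertices trade neighbours. We will see that any such rule is enough.

### 3.2 DEFINITION AND BASIC PROPERTIES

Let $U=(u_1,\dots,u_q)$ be distinct elements and let $W$ be a set disjoint from them. For $\pi\in S_q$, the *rewired* world $\omega^\pi$ has
$$\omega^\pi(u_i,w)=\omega(u_{\pi(i)},w)\qquad(w\in W).$$
All colours, and the links of all other pairs, stay the same.

**Definition 1 (Rewiring identity).** A model $f$ *satisfies the identity* $c\in\mathbb F[S_q]\setminus\{0\}$, of *order* $q$, if
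$$\sum_{\pi\in S_q}c_\pi f(\omega^\pi)=0\qquad\text{for all }\omega,U,W.$$
A family of models satisfies an identity if one $c$ works for all its members, whatever their domain sizes.

An identity of order $q$ is also one of order $q+1$, so we assume $q\ge3$. *Bounded* will mean bounded in terms of $q$, $T$ and $E$.

**Lemma 1.** *Let $f$ satisfy an identity of order $q$.*

*(a) It satisfies $\chi_\mu$ for some partition $\mu$ of $q$.*

*(b) (Exchange.) If $f(\omega)\neq0$, then for all $U$ and $W$ there is $\pi\ne\mathrm{id}$ with $f(\omega^\pi)\ne0$.*

*(c) For $U$ of any size, $\pi\mapsto f(\omega^\pi)$ is a $q$-hook function.*

*Conversely, for every $h$, the models for which all these functions are $h$-hook functions satisfy a common identity.*

*Proof.* We have $(\omega^\alpha)^\pi=\omega^{\alpha\pi}$, and $U$ can be reordered. So the function in (c) vanishes on the two-sided ideal generated by $c$. Now (H2) gives (a) and (c), and $\chi_\mu(\mathrm{id})\ne0$ gives (b). For the converse, take a nonzero element of $I_h\subseteq\mathbb F[S_m]$, where $m!>(2h)^{2m}$. ∎

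### 3.3 WHICH MODELS SATISFY AN IDENTITY?

**Proposition 1.** *A given identity is preserved by linear combinations, by multiplication with a function of the colours, and by summing out predicates. If two families satisfy identities, then so do the families of their sums and of their products.*

*Proof.* Rewiring fixes colours and maps the expansions of $\omega$ bijectively to those of $\omega^\pi$. This gives the first claim. The second follows from Lemma 1 and (H3). ∎

**Proposition 2.** *Fix two-variable formulas, possibly with latent predicates and with counting or modular quantifiers. For some $q$, all $\mathbb C$-MLNs with these formulas satisfy the alternating identity $c_\pi=\operatorname{sgn}\pi$ of order $q$. So does every function of their count statistics.*

*Proof.* Introduce a latent predicate for each subformula. The joint weight is then a product of two factors. The first depends only on the numbers of elements of each colour and of pairs with given colours and link. The second enforces finitely many constraints $\forall u: P(u)\Leftrightarrow\deg_R(u)\in A$, with $A\subseteq\mathbb N$ eventually periodic.

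Rewiring preserves the degrees outside $U$. Let $a_i$ be the number of $R$-successors of $u_i$ outside $W$. The set $\{k\ge0:k+a_i\in A\}$ has finitely many possible values. For large $q$, some $u_i$ and $u_j$ have the same colour and the same such set for every constraint. Then $\omega^\pi$ and $\omega^{\pi(i\,j)}$ have equal weights, so the alternating sum vanishes. Now sum out the latent predicates. ∎

**Example 1 (Trees).** Let $f$ indicate that a symmetric relation is a spanning tree. Rewiring preserves the number of edges. With $n-1$ edges, $f$ is the square of a maximal minor of the oriented incidence matrix. This minor is linear in the wedge product of the columns $\mathbf e_u-\mathbf e_w$ of the edges between $U$ and $W$. Rewiring acts on that product through $\bigwedge\mathbb F^U\cong V_1^{\otimes |U|}$. Hence $\pi\mapsto f(\omega^\pi)$ is a 2-hook function, and $f$ satisfies an identity.

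It satisfies no alternating identity. Take the edges $u_iw_i$ for $1\le i\le q$, and add a path of length two from $u_i$ to $w_i$ for each $i\geq2$. With $W=\{w_1,\dots,w_q\}$, the world $\omega^\pi$ is a tree exactly when $\pi$ is a $q$-cycle. The alternating sum is therefore $\pm(q-1)!$. By Proposition 2, no fixed two-variable formulas represent the uniform distribution on trees for all $n$, whatever latent predicates and complex weights are used.

## 4 IDENTITIES LIMIT EXPRESSIVITY

In this section we show that the models satisfying an identity form a small representation of $S_n$. We begin with a consequence of exchange alone.

**Lemma 2.** *Let $[n]$ be divided into boundedly many classes. Let $\mathcal S$ be a nonempty set of maps from unordered pairs to $\{1,\dots,|E|\}$. Suppose that whenever $\omega\in\mathcal S$, the $q$-tuple $U$ lies in one class and $|W|\le q^2$, we have $\omega^\pi\in\mathcal S$ for some $\pi\neq\mathrm{id}$.*

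*Then some $\omega\in\mathcal S$ has the following form. The classes split into boundedly many blocks. Every pair of blocks, equal or not, has a default value. Every element lies in boundedly many pairs, called exceptions, that deviate from their default.*

*Proof.* Put $d_W(u)=\sum_{w\in W}\omega(u,w)$ and $d(u)=d_{[n]\setminus\{u\}}(u)$. Choose $\omega\in\mathcal S$ with $(d(1),\dots,d(n))$ lexicographically largest.

Call an allowed pair $(U,W)$ *improving* if $u_1<\dots<u_q$ and $d_W(u_1)<\dots<d_W(u_q)$. Rewiring preserves $d$ outside $U$, and the first index $i$ moved by $\pi$ has $\pi(i)>i$. So an exchange at an improving pair increases $d$ at $u_i$ and changes nothing earlier. Thus $\omega$ has no improving pair.

We view $\omega$ as a symmetric matrix. We claim that, for suitable bounded $N$ and $L$, no class has $N$ rows that pairwise differ in at least $L$ columns. Suppose otherwise. All sizes below are bounded, and each is chosen large enough for the steps after it.

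*Step 1: patterns.* An *$(x,y,z)$-pattern* consists of rows $u_1<\dots<u_k$ from one class and disjoint $q$-sets $W_1,\dots,W_k$ of other elements, all from one class. Row $u_i$ has the value $x$, $y$ or $z$ on $W_j$ according as $i<j$, $i=j$ or $i>j$. We require that $x,y,z$ are not all equal.

For each pair $a<b$ of our rows, choose $q$ columns that distinguish them. By pigeonhole, these can be taken from one class, outside the rows, equal to each other on all $N$ rows, and disjoint for different pairs. Ramsey's theorem gives $k+1$ rows for which all the chosen columns lie in one class and behave uniformly. That is, row $c$ has the value $v_1,\dots,v_5$ on the columns of $(a,b)$ according as $c<a$, $c=a$, $a<c<b$, $c=b$ or $c>b$.

The pairs containing the last row realize $(v_1,v_2,v_3)$ on the first $k$ rows. Those containing the first row realize $(v_3,v_4,v_5)$ on the last $k$ rows. Since $v_2\ne v_4$, at least one of these is a pattern.

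*Step 2: a pattern with $x\le z$ and $k\ge2q$ contains an improving pair.* If $x<z$, take the rows $u_2,u_4,\dots,u_{2q}$ and one column from each of $W_3,W_5,\dots,W_{2q-1}$. If $x=z$, take $u_1,\dots,u_q$ and $m_j$ columns from $W_j$ for $j\le q$. Here $m_j=j$ when $y>x$, and $m_j=q-j$ when $y<x$.

*Step 3: staircases.* So $x>z$. The odd rows and one column from each even set form a *staircase*: after reindexing, $\omega(u_i,w_j)$ is $x$ for $i\le j$ and $z$ for $i>j$. Pass to a subsequence on which the $w_j$ are monotone. If they increase, then $((w_1,\dots,w_q),\{u_1,\dots,u_q\})$ is improving. So they decrease.

Either all rows precede all columns in the first half of the staircase, or all columns precede all rows in the second half. In the latter case, reverse the indices and interchange rows with columns. We obtain a staircase whose rows precede its columns. After discarding most rows, we have increasing rows $u_i$ and large column sets $W_j$, with value $x$ for $i\le j$ and $z$ otherwise.

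*Step 4: disturbing the staircase.* Take indices $i_1<i_1'<\dots<i_q<i'_q$ and unused columns $w_s\in W_{i'_s}$. Apply exchange to the tuple $(w_1,\dots,w_q)$ and the set $\{u_{i_1},\dots,u_{i_q}\}$. Some $s$ has $\pi(s)<s$. In column $w_s$, row $u_{i_s}$ now has $z$, while the later row $u_{i'_s}$ still has $x$.

Repeat this many times for every choice of indices. Then any $2q$ rows include a pair with many such columns. By Ramsey's theorem, there is a large set of rows in which every pair has many of them. Step 1, applied to these columns, gives $v_2=z$, $v_4=x$ and all $v_i\in\{x,z\}$. If $v_3=x$, then Step 2 applies to $(v_1,z,x)$. Otherwise it applies to $(z,x,v_5)$.

One more exchange therefore increases $d$ at a row and changes nothing earlier. The previous exchanges changed $d$ only at columns, which come after all the rows. This contradicts the choice of $\omega$ and proves the claim.

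*Step 5: blocks.* By the claim, there is a bounded set of *centres* such that every row differs from the row of some centre in fewer than $L$ columns. Group the other elements by class, by centre, and by their values towards all centres. For groups $A$ and $B$, let $\delta(A,B)$ be the value of the centre of $A$ on $B$.

If $\delta(A,B)\ne\delta(B,A)$, then every pair in $A\times B$ is a deviation for one of its ends. So $|A||B|\le L(|A|+|B|)$, and one of the groups has at most $2L$ elements. Make singleton blocks of the centres and of all members of such small groups. Split the other groups by their values towards these singletons, and use $\delta$ for the remaining defaults. ∎

### 4.1 FORMAL LINKS AND SCHEMES

We extend models multilinearly to *formal links* in $\mathbb F^E$. Identities and exchange remain valid. The *parity basis* of $\mathbb F^E$ consists of the links $e=\bar e$, and of $e+\bar e$ and $e-\bar e$ for one $e$ from each remaining pair $\{e,\bar e\}$. The vectors $e-\bar e$ are *odd* and the others are *even*.

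A *basic world* has all its links in this basis. Reversing one of them changes at most the sign of $f$. So the basic worlds with $f\ne0$, which we call the *support*, can be regarded as maps on unordered pairs. Lemma 2 applies to them.

Take a world as in Lemma 2. By greedy colouring, refine the blocks so that elements at distance one or two in the graph of exceptions lie in different blocks. Each element then has at most one exception towards each block. We read links from lower-numbered blocks to higher ones, and inside a block in the order of $[n]$.

The *kind* of an exception consists of its two blocks and its link. The *sort* of an element consists of its block and the kinds of its exceptions. A sort is *odd* if the default inside its block is odd. The *scheme* is the list of defaults and sorts, and there are boundedly many schemes.

The exceptions of kind $\gamma$ form a bijection $\beta_\gamma:A_\gamma\to B_\gamma$ between two sets determined by the sorts. Every other choice of bijections also defines a world. Composing $\beta_\gamma$ with a permutation of $q$ elements is a rewiring with $|W|=q$. By (H2), therefore, **$f$ is a $q$-hook function of each $\beta_\gamma$.**

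**Proposition 3.** *Let $\mathcal C_n$ be the space of all functions of the links on $[n]$ that satisfy a given identity of order $q$ whenever $|W|\le q^2$. As a representation of $S_n$, it embeds in $V_h^{\otimes n}$ for a bounded $h$.*

*Proof.* The proof of exchange keeps $W$ fixed, so Lemma 2 applies with one class. It shows that restriction to the worlds of all schemes is injective on $\mathcal C_n$.

Fix a scheme. For a sort $s$, let $X_s$ be a tensor product with one factor per kind in $s$. The factor is $V_q$ on the $A_\gamma$ side and $V_q^*$ on the $B_\gamma$ side. Flip the parities of $X_s$ if $s$ is odd, and put $X=\bigoplus_sX_s$.

An element of $X^{\otimes n}$ defines a function of the sorts and bijections: select the component given by the sorts, and contract along the bijections. This map is equivariant, because the parity flips supply the signs produced by reordering a block with an odd default. Its image contains every function that is a $q$-hook function of each $\beta_\gamma$. So $\mathcal C_n$ is a subquotient of a bounded sum of spaces $X^{\otimes n}$, and semisimplicity finishes the proof. ∎

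In particular, the exchangeable models satisfying an identity form a space of dimension polynomial in $n$. This is not yet an algorithm. We still need to find worlds that determine such a model, and to express $Z$ through them.

## 5 NARROW WORLDS DETERMINE THE MODEL

A world has *width* at most $D$ if, for every $k$, the elements of $[k]$ have at most $D$ different rows of links towards $\{k+1,\dots,n\}$. In this section we show that worlds of bounded width determine an exchangeable model. Throughout, $f$ satisfies an identity of order $q$.

### 5.1 DIRECTED RELATIONS

The next two lemmas let us turn formal links back into actual ones. They are needed only when some $e\neq\bar e$.

A triple system is *linear* if two triples share at most one point. We use the following case of [3, Theorem 1.8]. For every ordered linear triple system $\mathcal G$, there is another, $\mathcal H$, with this property: every 3-colouring of the triples of $\mathcal H$ has a monochromatic ordered copy of $\mathcal G$ that every other triple meets in at most one point.

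**Lemma 3.** *There are bounded $K_0$ and $d_0$ such that the following holds for basis links $x,y$ of opposite parity. No world in the support has $d_0$ disjoint $K_0$-sets with all links inside the sets equal to $x$ and all links between them equal to $y$.*

*Proof.* Put the link $y$ on all pairs of some set, and fix everything else. Let $r_{uv}$ replace the link $\pm y$ from $u$ to $v$ by $\pm x$, with the same sign. Opposite parity gives $r_{vu}=-r_{uv}$. In this way $f$ becomes a linear functional on multilinear polynomials in the $r_{uv}$.

*Step 1.* For large bounded $N$ and distinct elements $u_1,\dots,u_N$ and $w_{ab}$ ($a<b$), we show that $f$ vanishes on
$$g\cdot\prod_{a<b}\big(r_{u_aw_{ab}}-r_{u_bw_{ab}}\big),\tag{1}$$
provided that $g$ involves no pair $\{u_c,w_{ab}\}$.

List the $w_{ab}$ as $w_1,\dots,w_M$. Define a functional on $(\mathbb F^N)^{\otimes M}$ by
$$F(\mathbf e_{a_1}\otimes\dots\otimes\mathbf e_{a_M})=f\Big(g\prod_jr_{u_{a_j}w_j}\Big).$$
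We must show that it kills $v=\bigotimes_{a<b}(\mathbf e_a-\mathbf e_b)$.

Permuting tensor positions is a rewiring of the $w_j$, so $F$ generates a $q$-hook. This representation is spanned by images $F'$ of basis words of $V_q^{\otimes M}$. For each $F'$, the positions fall into $2q$ groups, and $F'$ is symmetric or alternating in each group. By Ramsey's theorem, all pairs of some $q$ indices, say $1,\dots,q$, lie in one group.

If $F'$ is alternating there, then $F'(v)=0$, because $\mathbf e_1-\mathbf e_2$, $\mathbf e_2-\mathbf e_3$ and $\mathbf e_1-\mathbf e_3$ are dependent.

If it is symmetric, take $\mu$ from Lemma 1(a) and a tableau of shape $\mu$. Consider the positions $(a,b)$ with $a$ and $b$ in the same column of the tableau. The symmetric product of their factors is a Specht polynomial, which $\chi_\mu$ multiplies by a nonzero scalar. By rewiring $u_1,\dots,u_q$, the functional $F$ kills the result of applying $\chi_\mu$ on any set of positions, and hence so does $F'$. Again $F'(v)=0$.

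*Step 2.* For any three elements,
$$2r_{12}=(r_{12}-r_{32})-(r_{23}-r_{13})+(r_{31}-r_{21}).\tag{2}$$
Call the common second index in a bracket its *apex*. Let $\mathcal G$ consist of three disjoint copies of the system $\{\{u_a,u_b,w_{ab}\}:a<b\}$. Order them so that $w_{ab}$ is first, middle and last in its triple, respectively. Take $\mathcal H$ as above, with $K_0$ points.

Choose one pair in each triple of $\mathcal H$, forming a graph $\Gamma$, and expand $\prod_{uv\in\Gamma}r_{uv}$ by (2). Each term colours the triples by the position of the apex, so each term has the form (1). Thus no world in the support has a $K_0$-set with $x$ on the edges of $\Gamma$ and $y$ on its non-edges.

*Step 3.* Suppose that the configuration of the lemma occurs with $d_0=q^{K_0^2}$. Identify each of its sets with the points of $\Gamma$, and let $\{i,j\}$ be a non-edge. Divide the sets into groups of $q$. In each group, apply exchange with $U$ the copies of $i$ and $W$ the copies of $j$. In some set of the group, the link on $\{i,j\}$ becomes $y$, and we keep that set. Links between different groups are untouched. Treating every non-edge in turn contradicts Step 2. ∎

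**Lemma 4.** *Fix the colours, and suppose that $f\ne0$. We can fix basis links on all pairs meeting a bounded set $\Delta_0$, and divide the other elements into boundedly many classes, so that the following holds. The restricted function is nonzero. Each class has a parity, called rare, such that throughout the restricted support every element has boundedly many rare links inside its class.*

*Proof.* We first extend exchange to tuples. Rewire $Q$ disjoint $K$-tuples against a set $W$, using one permutation per coordinate. The weight is a $q$-hook function of each permutation. When all the permutations are equal, (H3) shows that it is an $h$-hook function, with $h$ depending only on $q$ and $K$. For large $Q=Q(K)$, these functions form a proper translation-invariant subspace, so none is supported exactly on the identity. Hence exchange holds for $Q$ tuples.

To *freeze* an element is to fix all its links as in a chosen world. Below, "world" means a world of the support that agrees with everything frozen so far.

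*Splitting a set.* Fix $K$ and a parity $\varepsilon$. A $K$-tuple is *eligible* if no link inside it has parity $\varepsilon$. Another element is *attached* to it if all their links have parity $\varepsilon$.

Start with a set $C_1$ of unfrozen elements. In round $i$, choose a world and an eligible tuple $S_i\subseteq C_i$ for which the set $N_i\subseteq C_i$ of attached elements is largest. Stop if there is no choice with $|N_i|\ge Q$. Otherwise freeze $S_i$ and put $C_{i+1}=C_i\setminus(S_i\cup N_i)$.

Fewer than $Q$ rounds are completed. Otherwise, let $W$ contain $i$ elements of each $N_i$, and apply exchange to $S_1,\dots,S_Q$. Let $i$ be the first moved index. The number of elements of $W\cap C_i$ attached to $S_i$ rises from $i$ to at least $\pi(i)>i$. Nothing frozen before round $i$ changes, so this contradicts the choice made in that round.

In the final remainder, no world has an eligible tuple with $Q$ attached elements. Later freezing preserves this property. We then split each $N_i$ recursively. A branch of depth $d$ yields $d$ eligible tuples with all links between them of parity $\varepsilon$.

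*Three applications.* Choose $d$ large, and then $K$ large. By Ramsey's theorem, a branch of depth $d$ would contain the configuration excluded by Lemma 3. So the recursion has bounded depth. Run it on $[n]$ with $\varepsilon$ odd, and then on each resulting part with $\varepsilon$ even.

For large bounded $K'$, no world now has an even $K'$-clique and a disjoint odd $K'$-clique in one part. Indeed, the bipartite Ramsey theorem would give an eligible tuple with $Q$ attached elements. If a part has an odd $K'$-clique in some world, freeze that clique. Every part then has a parity for which no world has a $K'$-clique among its unfrozen elements. Call this parity rare, choosing odd when possible.

Finally, split each part with $K=1$ and $\varepsilon$ rare. The frozen elements along a branch form a rare clique, so the depth is less than $K'$. The remainders are the required classes. ∎

### 5.2 SPARSE NETWORKS

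The exceptions in Lemma 2 have bounded degree, but they may form an expander. We now show that they can be rearranged.

Fix finitely many sorts, each with a parity and with some outgoing and incoming ports. Given $n$ nodes with sorts, a *network* is a bijection $\beta$ from their $m$ outgoing ports to their $m$ incoming ports. Its pairs are called *wires*. It has *cutwidth* at most $D$ if the nodes can be ordered so that at most $D$ wires join any prefix to its complement.

A function of $\beta$ is *admissible* if it is an $h$-hook function and every sort-preserving renaming multiplies it by the sign of that renaming on the odd nodes.

We use two facts about $\mathfrak g=\mathfrak{gl}(V_h)$ over $\mathbb C$.

**(G1)** The $\mathfrak g$-invariants of mixed tensor powers of $V_h$ are spanned by contractions along bijections. If $e\in\mathbb C[S_{h^2}]$ is a primitive idempotent of the $h\times h$ square shape, then $Y=eV_h^{\otimes h^2}$ is simple, of highest weight $\lambda=(h,\dots,h\,|\,0,\dots,0)$ [2, 4].

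**(G2)** A finite-dimensional simple module is *typical* if $(\lambda+\rho,\epsilon_i-\delta_j)\ne0$ for all $i,j$. Typical modules are projective among finite-dimensional weight modules [7]. For $Y$ these numbers are $2h+1-i-j>0$, so $Y$ is projective.

**Lemma 5.** *There is $D$, depending only on $h$ and the sorts, such that for each $n$ and all but $n^{O(1)}$ primes $p$, every nonzero admissible function over $\mathbb F_p$ is nonzero on a network of cutwidth at most $D$.*

*Proof.* Give each sort a generic tensor of its parity, with one factor $V_h$ or $V_h^*$ per port. Let $\mathcal P$ be the free supercommutative algebra on the coordinates of these tensors. Contracting along $\beta$ gives a polynomial $P_h(\beta)\in\mathcal P$ with integer coefficients.

The map $P_h$ is the inclusion $\mathbb F[S_m]/I_h\to\operatorname{End}(V_h^{\otimes m})$, followed by passage to coinvariants under signed renaming. Taking coinvariants is exact. Hence
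$$\ker P_h=I_h+\operatorname{span}\{\text{signed renaming relations}\}.\tag{3}$$
So the admissible functions are exactly the linear functionals of $P_h(\beta)$.

We claim that over $\mathbb C$, networks of bounded cutwidth span all the $P_h(\beta)$. We use induction on $h$, the case $h=0$ being trivial. By the induction hypothesis and (3), it suffices to treat $P_h(I_{h-1})$.

By (H1), the ideal $I_{h-1}$ is generated by $e$, or is zero if $m<h^2$. So $P_h(I_{h-1})$ is spanned by networks with $e$ inserted on $h^2$ wires. Cutting these wires expresses each as the supertrace of an element of the graded algebra
$$\mathcal B=(\mathcal P\otimes\operatorname{End}Y)^{\mathfrak g}.$$

This algebra is finitely generated, by Hilbert's argument. The $\mathcal P$-module $\mathcal M=\mathcal P\otimes Y$ is Noetherian. So $\mathcal B_+\mathcal M=\sum_{i=1}^tx_i\mathcal M$ for some homogeneous $x_i\in\mathcal B$ of positive degree. A homogeneous $x\in\mathcal B_+$ restricts to a $\mathfrak g$-map $Y\to\mathcal B_+\mathcal M$. By (G2), this map lifts through the surjection $(x_1,\dots,x_t):\mathcal M^t\to\mathcal B_+\mathcal M$. Thus $x=\sum_i x_iy_i$, with $y_i\in\mathcal B$ of smaller degree. By induction on the degree, the $x_i$ generate $\mathcal B$.

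By (G1), each $x_i$ is a combination of fixed networks with $h^2$ open wires on either side. The supertrace of a product of generators is therefore a combination of rings of bounded pieces, with $h^2$ wires between consecutive pieces. Closed wires without nodes only contribute scalars. Such rings have bounded cutwidth. Taking the component with the given number of nodes of each sort proves the claim.

Finally, the $P_h(\beta)$ have $n^{O(1)}$ coefficients, each of $O(n)$ bits. Choose a basis of their span among the networks of bounded cutwidth, and a nonzero maximal minor of its coefficient matrix. By Cramer's rule, the claim survives modulo every prime not dividing this minor. The minor has $n^{O(1)}$ bits, and there are $n^{O(1)}$ choices for the numbers of nodes of each sort. ∎

### 5.3 RETURNING TO ACTUAL WORLDS

**Proposition 4.** *For each $n$ and all but $n^{O(1)}$ primes $p$, every nonzero exchangeable $f:\Omega_n\to\mathbb F_p$ that satisfies an identity of order $q$ is nonzero on a world of bounded width.*

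*Proof.* Fix colours for which $f\ne0$, and apply Lemma 4. Refine its classes by colour and by the links to $\Delta_0$. The restricted function is then invariant under class-preserving renaming.

Use actual links between different classes and the parity basis inside classes. By multilinearity, rare degrees are still bounded wherever the function is nonzero. Among these worlds, let $\mathcal S$ consist of those with the most rare links inside classes. Rewiring a tuple from one class preserves that number, so Lemma 2 applies to $\mathcal S$. Since rare degrees are bounded, we may count all rare links inside classes as exceptions and take the defaults there to be non-rare.

Fix the resulting scheme and sorts, and vary the bijections $\beta_\gamma$. Regard the exceptions as wires, and give the value zero to networks that join ports of different kinds. The resulting function is a matrix entry combination for the direct sum of one copy of $V_q$ per kind. Exchangeability gives the sign rule, so it is admissible. By Lemma 5, some world in $\mathcal S$ has exceptions of bounded cutwidth. Order the elements accordingly, with $\Delta_0$ first.

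Inside the classes, replace every non-rare link of the form $\pm(e\pm\bar e)$ by the actual link $e$, read from the earlier element to the later one. Expand
$$e=\tfrac12(e+\bar e)+\tfrac12(e-\bar e).$$
Every term except the original one has more rare links, and so vanishes. The value therefore stays nonzero.

The remaining formal links are exceptions or meet $\Delta_0$. Expand them into actual links and keep a nonzero term. In any prefix, all but boundedly many elements have a row towards the suffix that is determined by their block. So this world has bounded width. ∎

## 6 INFERENCE FROM EVALUATIONS

In this section we compute the linear relation between $Z$ and the narrow worlds. By (H2), every identity of order $q$ implies the character of the $q\times q$ square. After replacing $q$ by $q^2$, we may therefore assume that $c$ is a known character. It has integer coefficients and is nonzero modulo $p$. We work over $\mathbb F_p$.

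### 6.1 EQUIVARIANT MATRICES

Consider spaces $X^{\otimes j}\otimes X'^{\otimes j'}\otimes\mathbb F^m$, where the superspaces $X,X'$ have bounded dimension, $j,j'\le n$, and $m=n^{O(1)}$. An entry of an $S_j\times S_{j'}$-equivariant map between two such spaces is indexed by two words and two further indices. Up to a known sign, it depends on the words only through the number of times each pair of letters occurs in each of the two ranges. So the map can be stored in polynomial space.

Such maps can be composed in polynomial time. To compute an entry, group the intermediate words into orbits under the stabilizer of the two outer words. If that stabilizer acts on the outer pair with a nontrivial sign, the entry is zero. Otherwise each orbit contributes one term times a product of multinomial coefficients.

We can likewise tensor a map with the identity on a tensor power, or single out boundedly many positions. Linear equations in an unknown equivariant map thus become linear systems of polynomial size.

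### 6.2 COMPUTING MODULO AN IDENTITY

Put $H=\mathbb F^E$. Let $M_k=M_{k-1}\otimes H^{\otimes(k-1)}$ be the space with the link structures on $[k]$ as a basis. Let $J_k\subseteq M_k$ be spanned by all sums $\sum_\pi c_\pi\omega^\pi$.

By Proposition 3 and self-duality, $M_k/J_k$ embeds in $V^{\otimes k}$, where $V=V_h$. A basis of $\operatorname{Hom}_{S_k}(M_k/J_k,V^{\otimes k})$ therefore gives an equivariant map
$$\Theta_k:M_k\to\mathcal T_k=V^{\otimes k}\otimes\mathbb F^{m_k},\qquad\ker\Theta_k=J_k,\qquad m_k\le(k+1)^{4h^2}.$$
This map is too large to store, but it can be built one element at a time.

**Lemma 6.** *In time polynomial in $n$ and $\log p$, we can compute, for all $k\le n$ and some choice of the maps $\Theta_k$:*

- *an $S_{k-1}$-equivariant map $\theta_k:\mathcal T_{k-1}\otimes H^{\otimes(k-1)}\to\mathcal T_k$ with $\Theta_k=\theta_k(\Theta_{k-1}\otimes\mathrm{id})$;*
- *an $S_k$-equivariant projection $\eta_k$ of $\mathcal T_k$ onto the image of $\Theta_k$.*

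*Proof.* For $k\le q$, use brute force. For larger $k$, consider the $S_{k-1}$-equivariant maps $\psi:\mathcal T_{k-1}\otimes H^{\otimes(k-1)}\to V^{\otimes k}$ with $\psi=\psi(\eta_{k-1}\otimes\mathrm{id})$. Through $\Psi=\psi(\Theta_{k-1}\otimes\mathrm{id})$, they correspond bijectively to the $S_{k-1}$-equivariant maps on $M_k$ that kill $J_{k-1}\otimes H^{\otimes(k-1)}$. This subspace lies in $J_k$, so every map we want arises in this way.

The map $\Psi$ is $S_k$-equivariant and kills $J_k$ exactly when two conditions hold:

1. It commutes with the transposition $(k-1\ \ k)$.
2. It kills the relations with $U=(k-q+1,\dots,k)$ and $W=[j]$, for $0\le j\le k-q$.

Write $M_k=M_{k-q}\otimes G$, where $G=(H^{\otimes q})^{\otimes(k-q)}\otimes M_q$. Then $\Psi=\psi'(\Theta_{k-q}\otimes\mathrm{id})$, where $\psi'$ is composed of $\psi$ and $q-1$ stored maps $\theta_i$. On $M_k$, the transposition and these rewirings act only on $G$. In both conditions we may therefore replace $\Theta_{k-q}$ by $\eta_{k-q}$, which has the same image. By Section 6.1, the conditions become a polynomial-size linear system in $\psi$. A basis of its solutions gives $\theta_k$.

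The map $\varphi=\theta_k(\eta_{k-1}\otimes\mathrm{id})$ has the same image as $\Theta_k$. To find $\eta_k$, solve the linear system $\eta_k=\varphi\xi$, $\eta_k\varphi=\varphi$, with $\eta_k$ equivariant under $S_k$ and $\xi$ under $S_{k-1}$. It has a solution by semisimplicity. ∎

**Theorem 1.** *Fix $T$, $E$ and $q$. There is a deterministic algorithm with the following property. It is given $n$, $b$ and an oracle for an exchangeable model $f:\Omega_n\to\mathbb Z$ with $|f|\le2^b$ that satisfies some rewiring identity of order $q$. It computes $\sum_\omega f(\omega)$ in time polynomial in $n$ and $b$, and its queries do not depend on $f$.*

*For any $E'\subseteq E$, the same holds for the sum over the worlds with $\omega(u,v)\in E'$ for all $u<v$.*

*Proof.* For links $\omega$ on $[k]$ and a word $\kappa$ of $k$ labels from a bounded set, define the *signature*
$$\langle\omega,\kappa\rangle=\sum_{g\in S_k}g\big(\Theta_k(\omega)\otimes\kappa\big).$$
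It is an invariant vector, so it can be stored in polynomial space. When the labels are colours, the linear functionals of the signature are exactly the exchangeable models over $\mathbb F_p$ that satisfy $c$.

A *step* adds one labelled element, joins each old element to it by a link determined by the old element's label, and then applies a map to the old labels. A step acts linearly on signatures. We compute it by applying $\theta_{k+1}$ and summing over the $k+1$ cosets of $S_k$ in $S_{k+1}$.

Let $D$ be the width bound of Proposition 4. Every world of width at most $D$ is built by $n$ colour-preserving steps with labels in $T\times[D]$, where the second component identifies the row towards later elements. There are boundedly many such steps. At each stage, apply all of them to the worlds kept so far, and keep a maximal subfamily with independent signatures. After forgetting the second label component, we have polynomially many worlds $\omega_1,\dots,\omega_r$ whose signatures span those of all worlds of width at most $D$.

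Let $\sigma$ be the sum of the signatures of all worlds in the required sum. It too is computed by $n$ steps, using the formal link $\sum_{e\in E'}e$ and summing over the colour of each new element. Solve
$$\sigma=\sum_ia_i\langle\omega_i\rangle .$$
Any solution shows that the required sum is congruent to $\sum_ia_if(\omega_i)$ modulo $p$.

If there is no solution, some nonzero exchangeable model satisfying $c$ vanishes on all worlds of width at most $D$. By Proposition 4, this happens for only $n^{O(1)}$ primes, which we skip. The answer has $b+O(n^2)$ bits. Trying successive primes and applying the Chinese remainder theorem therefore takes polynomial time. ∎

**Corollary 1.** *Let $\Gamma$ be an isomorphism-invariant, polynomial-time decidable constraint whose indicator satisfies a rewiring identity. For instance, $\Gamma$ may be a first-order sentence with any number of variables that has this property. For fixed two-variable formulas, the number of models of $\Gamma$ with each vector of count statistics can be computed in time polynomial in $n$. This remains true when one relation is also required to be a linear order.*

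*Proof.* Multiply the indicator of $\Gamma$ by that of the count vector. By Propositions 1 and 2, Theorem 1 applies. For a linear order, use $E'$ to make it the natural order of $[n]$, and multiply by $n!$. ∎

**Remark 1.** These numbers give the partition function and count distribution for any complex weights, and also the relational marginal polytope, as in [9]. By Proposition 1, constraints with identities can be conjoined freely, so their combinations need no new algorithm.

## 7 ARE THE IDENTITIES NECESSARY?

A *hereditary family* $\mathcal A$ is a set of integer-valued functions, each defined on the link structures over some $[n]$ and having values of $n^{O(1)}$ bits. We require it to be closed under renaming elements and under fixing all links of the last element. The conditionals of a hard constraint are an example.

A *$k$-fold $\mathcal A$-model* is an exchangeable integer-valued model over $k$ copies of the links. For each assignment of colours, it is a linear combination of products of at most $k$ members of $\mathcal A$, each evaluated on one of the copies.

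**Theorem 2.** *Let $\mathcal A$ be a hereditary family.*

*(i) If $\mathcal A$ satisfies a rewiring identity, then for all fixed $k$ and $T$, the partition functions of $k$-fold $\mathcal A$-models with $b$-bit values can be computed from evaluations in time polynomial in $n$ and $b$.*

*(ii) Otherwise, for infinitely many $n$, every deterministic algorithm needs $\exp(\Omega(n^{1/4}))$ evaluations to decide whether $Z>0$. This already holds for nonnegative 8-fold $\mathcal A$-models with two colours and values of $n^{O(1)}$ bits.*

*Proof.* Part (i) follows from Proposition 1 and Theorem 1.

For (ii), let $\mathcal A_n$ be the rational span of the members on $[n]$. Split $[q+j]$ into $U=[q]$ and $W$. Let $\mathcal R_{q,j}$ be spanned by the functions obtained from $\mathcal A_{q+j}$ by fixing the links inside $U$.

As a function of those inner links, every element of $\mathcal A_{q+j}$ lies in $\mathcal A_q$. So $\mathcal R_{q,j}$ is a quotient of $\mathcal A_{q+j}\otimes\mathcal A_q^*$ as a representation of $S_q\times S_j$. The group $S_q$ acts on it by rewiring. By heredity, $\mathcal A$ satisfies $\chi_\mu$ for sets $W$ of size $j$ exactly when $[\mu]$ is absent from $\mathcal R_{q,j}$.

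We claim that, for all $q\ge3$, every $[\mu]$ occurs in some $\mathcal R_{q,j}$ with $j\le q^2$. Otherwise Proposition 3 makes every $\mathcal A_n$ an $h$-hook, for a single $h$. Then every $\mathcal R_{N,j}$ is a $2h^2$-hook for $S_N$. By Lemma 1, $\mathcal A$ would satisfy an identity.

There are $\exp(\Theta(\sqrt q))$ partitions of $q$. So some $\mathcal R_{q,j}$ with $j\le q^2$ has $r=\exp(\Theta(\sqrt q))$ non-isomorphic constituents. Let $\chi$ and $\chi'$ be the characters of $\mathcal A_{q+j}$ and $\mathcal A_q$. Averaging over $S_q\times S_j$ and using Cauchy–Schwarz gives
$$r\le\mathbb E[\chi^2\chi'^2]\le\max\big(\mathbb E[\chi^4],\mathbb E[\chi'^4]\big).$$
Thus, for $n=q$ or $n=q+j$, the space $\mathcal A_n^{\otimes4}$ has $r$ independent invariants under $S_q\times S_{n-q}$. Note that $q\le n\le q+q^2$.

Choose these invariants among the group sums of products of members of $\mathcal A$. Marking $U$ by a colour extends them to independent exchangeable models $f_1,\dots,f_r$, which vanish for other colour counts. All their subset sums have absolute values at most $2^b$, with $b=n^{O(1)}$.

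Run the algorithm on the zero model, and suppose that it makes $s<r/(b+2)$ evaluations. Two of the $2^r$ subset sums agree on all the evaluated worlds. The square of their difference is a nonnegative 8-fold model with $Z>0$, and the algorithm cannot distinguish it from zero. ∎

**Remark 2.** Theorem 2 is about classes of models. A single known model can be liftable without an identity. The linear order axiom is an example, since exchange fails for the order $u_1<w_1<u_2<w_2<\cdots$. One such axiom is liftable, but two are $\#\mathrm P_1$-hard [17].

## 8 RELATED WORK

The closest work in lifted inference is that of Niepert and Van den Broeck [12], who explain tractability by finite exchangeability. Their criterion asks for probabilities that are constant on polynomially many known classes of worlds, or for a decomposition into such parts after conditioning. We replace equality of weights by an arbitrary linear relation, and we need no decomposition. The algorithms of [10, 11, 16, 17, 19] start from a formula. Our Lemma 6 adds one element at a time, as domain recursion does [20].

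Alternating identities were used by Draisma, Gijswijt, Lovász, Regts and Schrijver [6] to characterize partition functions of vertex models. Regts and Sevenster [14] introduced their analogues over superspaces. Whistler [22] recently proved that these are exactly the normalized graph parameters of exponentially bounded edge-connection rank. Those results are representation theorems for multiplicative parameters defined on all multigraphs. Our models need not be multiplicative, are given at one domain size, and have no values on multigraphs.

Several ideas in the proofs come from elsewhere. Closure under products follows Regev's argument for algebras with polynomial identities [13]. Lemma 5 combines Hilbert's finiteness argument with a maximal idempotent, in the spirit of Kemer's theory [8]. The patterns in Lemma 2 are ordered versions of the unavoidable matrices of [5]. The greedy choice of worlds in Theorem 1 is Tzeng's method for probabilistic automata [18].

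## 9 CONCLUSIONS

We asked how far the linear space of complex MLNs can be enlarged without losing liftability. For black-box inference over unary and binary predicates, the boundary is the existence of one rewiring identity. Two-variable complex MLNs lie strictly inside it.

The result concerns complexity only. Its constants come from Ramsey and Noetherian arguments, and we do not claim that the algorithm is practical. We leave open the case of higher arities. We also leave open whether every exchangeable family satisfying an alternating identity is given by two-variable $\mathbb C$-MLNs with boundedly many latent predicates.
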